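# Deterministic Identification Over Multiple-Access Channels: A Counterexample for Maximal Error and a Short Proof for Semi-Average Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic identification over finite-alphabet multiple-access channels with average input cost constraints is revisited. The main theorem of Rosenberger, Ibrahim, Deppe, and Ferrara states lower and upper bounds on the maximal-error capacity region, which coincide if the average partial channels are injective. The lower bound is shown to be false, even under that injectivity assumption, so the theorem cannot be proved as stated. All of its assertions hold for the weaker semi-average criterion, in which each sender's error probability is maximized over its own messages and averaged over those of the other senders. For this criterion, a short elementary proof determines the capacity region of every such channel, injective or not. Each sender transmits its message uncoded and appends a short tag. For maximal error, the original upper bound is sharpened, and the regions of the unconstrained modulo-2 adder and binary multiplier channels are determined.

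## I. Introduction

In many communication tasks, a receiver only has to check whether one particular message was sent. This task is called *identification* [2], [3]. For *deterministic identification* (DI) over a discrete memoryless channel, the capacity depends on which input letters have different output distributions, but not on how different these distributions are [3], [4].

Rosenberger, Ibrahim, Deppe, and Ferrara [1] studied DI over the $K$-input multiple-access channel ($K$-MAC). Their main result [1, Theorem 2] bounds the maximal-error capacity region from both sides. It implies that, under an injectivity condition, all senders can simultaneously reach their largest admissible input entropy.

**This theorem is false as stated.** For the binary adder channel, it asserts that the rate pair $(1,1)$ lies in the capacity region. But there are only $3^n$ output words, and two message pairs with the same output cannot be distinguished. Hence $R_1+R_2\le\log 3<2$.

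We therefore prove the theorem with one change: the error probability for sender $k$ is averaged over the messages of the *other* senders. It remains maximal over the message of sender $k$ and over the receiver's query. Bracher and Lapidoth [6] used this kind of criterion for broadcast channels. For it, we obtain both bounds of [1] and their coincidence, for all finite alphabets, all $K$, and all satisfiable cost constraints. We also show that the closure of the lower bound is always the capacity region. Finally, we give bounds that are valid for maximal error.

In our code, every word of a fixed type is a message. The interference is then uniform on type classes, and a single sum of bounded terms separates messages that are far apart. A tag of length $o(n)$ separates messages that are close. The analysis needs only Hoeffding's inequality and the probability of a type class. It uses none of the arbitrarily varying channel arguments, packing lemmas, or joint-type decoding of [1].

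The ingredients are classical. The use of small Hamming distances for DI is due to JáJá [2]. Sending a color to separate confusable words goes back to Witsenhausen [7]; see Orlitsky [8] for nearby words. A long block followed by a short check appears in the feedback scheme of Ahlswede and Dueck [9]. Our alphabet reduction and our converse argument follow Salariseddigh, Pereg, Boche, and Deppe [4].

## II. Setup and Preliminaries

A $K$-MAC is a memoryless channel $W(y|\mathbf x)$ with inputs $\mathbf x=(x_1,\dots,x_K)\in\mathcal X_1\times\dots\times\mathcal X_K$ and output $y\in\mathcal Y$. All alphabets are finite, logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. When sender $k$ is fixed, we write $W(y|x,s)$, where $x=x_k$ and $s=(x_j)_{j\ne k}$.

For an input distribution $p$ of $(X_1,\dots,X_K)$, let $S_k=(X_j)_{j\ne k}$. The $k$-th *average partial channel* is
$$V_k(y|x)=\sum_s p_{S_k}(s)\,W(y|x,s).$$
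A channel is *injective* on a set of letters if these letters have pairwise different output distributions.

Sender $k$ has a cost function $\phi_k\ge0$ and a limit $\Phi_k\ge\min\phi_k$. A distribution on $\mathcal X_k$ is *feasible* if $\mathbb E\phi_k\le\Phi_k$, and $p$ is feasible if all its marginals are.

If $\Phi_k=\min\phi_k$, then costlier letters occur neither in codewords nor in feasible distributions, and we delete them. This changes none of the regions below. Thus, for each $k$,
$$\min\phi_k<\Phi_k\quad\text{or}\quad\phi_k\equiv\Phi_k. \tag{1}$$
A distribution on $\mathcal X_k$ is *strictly feasible* if $\mathbb E\phi_k<\Phi_k$ or $\phi_k\equiv\Phi_k$.

### A. Deterministic identification codes

A DI code of length $n$ consists of encoders $f_k:[M_k]\to\mathcal X_k^n$ and tests $g_k(\mathbf m',y^n)\in\{0,1\}$, for $k\in[K]$. Every codeword of sender $k$ must have average letter cost at most $\Phi_k$. If the tuple $\mathbf m$ is sent and the receiver asks about $\mathbf m'$, the $k$-th test errs with probability
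$$e_k(\mathbf m'|\mathbf m)=\Pr\big\{g_k(\mathbf m',Y^n)\ne\mathbb 1\{m_k'=m_k\}\ \big|\ \mathbf m\text{ sent}\big\}.$$
Its average over the other senders' messages is
$$\bar e_k(\mathbf m'|m_k)=\frac1{\prod_{j\ne k}M_j}\sum_{(m_j)_{j\ne k}}e_k(\mathbf m'|\mathbf m).$$

We consider two criteria.

- The *maximal error* is the maximum of $e_k(\mathbf m'|\mathbf m)$ over $k$, $\mathbf m'$, and $\mathbf m$.
- The *semi-average error* is the maximum of $\bar e_k(\mathbf m'|m_k)$ over $k$, $\mathbf m'$, and $m_k$.

A tuple $\mathbf R\in\mathbb R_+^K$ is achievable if, for every $\lambda>0$ and all large $n$, some code has $M_k\ge2^{nR_k}$ for all $k$ and error at most $\lambda$. The closures of the sets of achievable tuples are $\mathsf C_{\rm DI}$ for maximal error and $\bar{\mathsf C}_{\rm DI}$ for semi-average error.

Clearly $\mathsf C_{\rm DI}\subseteq\bar{\mathsf C}_{\rm DI}$, with equality for $K=1$. The semi-average criterion differs from that of [1, Section III-B], which also averages over $m_k$ and permits arbitrarily large codes.

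*Remark 1.* The total error displayed in [1] literally counts the event that *all* $K$ tests err. The proofs there bound every $e_k$ and use a union bound, which corresponds to the maximal error above. The literal reading does not save the theorem. For $Y=(X_1,X_2)$, the first test can always be correct, so $M_2$ is unrestricted and the upper bound fails.

### B. Laws of large numbers

Hoeffding's inequality [10] states that a sum $L$ of $\ell$ independent $[0,1]$-valued variables satisfies
$$\Pr\{|L-\mathbb EL|\ge t\}\le2e^{-2t^2/\ell}\qquad(t>0). \tag{2}$$

Let $P$ be the type, or empirical distribution, of a word of length $\ell$ over at most $a$ letters. The set $\mathcal T^\ell(P)$ of all words of this type satisfies [11, Chapter 2]
$$P^\ell\big(\mathcal T^\ell(P)\big)=|\mathcal T^\ell(P)|\,2^{-\ell H(P)}\ge(\ell+1)^{-a}. \tag{3}$$

### C. Previous results

For $K=1$, the DI capacity is the largest feasible input entropy after letters with equal output distributions have been merged into a cheapest one [4]. We reprove this as a special case. Ahlswede and Cai [5] gave a lower bound for arbitrarily varying channels, which [1] adapts to the MAC as follows.

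Given $p$ and $k$, let $\mathcal Q_k(p)$ be the set of distributions of $(X,X',S,Y)$ such that $X-X'-Y$ is a Markov chain and
$$p_X=p_{X'}=p_{X_k},\qquad p_S=p_{S_k},\qquad p_{Y|X}=p_{Y|X'}=V_k.$$
Put $I_k(p)=\min_{\mathcal Q_k(p)}I(X';XSY)$, and define
$$\mathcal L=\bigcup_{p\text{ feasible}}\ \prod_{k=1}^K[0,I_k(p)],\qquad
\mathcal U=\bigcup_{p\text{ feasible}}\ \prod_{k=1}^K[0,H(X_k)].$$

**Claim** ([1, Theorem 2]). *Every $K$-MAC satisfies $\mathcal L\subseteq\mathsf C_{\rm DI}\subseteq\mathcal U$. The bounds coincide if $V_k$ is injective for every $k$ and every feasible $p$.*

We know of no earlier correction of this claim.

## III. Results

We first evaluate the lower bound in the injective case.

**Lemma 1.** *If $V_k$ is injective on the support of $p_{X_k}$, then $I_k(p)=H(X_k)$.*

*Proof.* Take any distribution in $\mathcal Q_k(p)$. The random vectors $Z=V_k(\cdot|X)$ and $Z'=V_k(\cdot|X')$ have the same law, and the Markov condition gives $\mathbb E[Z'|X]=Z$. Hence
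$$\mathbb E\|Z'-Z\|^2=\mathbb E\|Z'\|^2-\mathbb E\|Z\|^2=0.$$
By injectivity, $X'=X$ almost surely, so $I(X';XSY)=H(X_k)$. ∎

### A. Maximal error criterion

**Theorem 1.** *Let $\rho$ be the number of distinct distributions among the $W(\cdot|\mathbf x)$. Every $\mathbf R\in\mathsf C_{\rm DI}$ satisfies*
$$R_1+\dots+R_K\le\log\rho. \tag{4}$$
*For the unconstrained binary adder $Y=X_1+X_2\in\{0,1,2\}$, all average partial channels are injective, but $\mathcal L\not\subseteq\mathsf C_{\rm DI}$. Thus the Claim is false.*

*Proof.* Suppose that $\mathbf m\ne\mathbf m'$ induce the same output distribution, and choose $k$ with $m_k\ne m_k'$. The $k$-th test for $\mathbf m'$ must reject when $\mathbf m$ is sent and accept when $\mathbf m'$ is sent. Therefore
$$e_k(\mathbf m'|\mathbf m)+e_k(\mathbf m'|\mathbf m')=1.$$
In a code with maximal error below $1/2$, all message tuples must thus have different output distributions. There are at most $\rho^n$ of these, which proves (4).

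For the adder, let the other sender use the letter $1$ with probability $t$. The two rows of $V_k$ are $(1-t,t,0)$ and $(0,1-t,t)$, which differ for every $t$. Lemma 1 with uniform inputs gives $(1,1)\in\mathcal L$. Since $\rho=3$, this pair violates (4). ∎

*Remark 2.* The argument in [1] breaks at its equations (33)–(34). They need the joint type of the codeword $x^n$ and the interference $s^n$ to be close to a product distribution, but only the two marginal types are prescribed. For the adder with uniform types and $s^n=x^n$, the output contains no $1$, whereas the decoder requires about $n/2$ of them.

### B. Semi-average error criterion

The following proposition is the only coding result we need.

**Proposition 1.** *Let $P_1,\dots,P_K$ be strictly feasible distributions with rational values. Suppose that, for $p=P_1\times\dots\times P_K$, each $V_k$ is injective on the support of $P_k$. Then*
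$$\prod_{k=1}^K[0,H(P_k)]\subseteq\bar{\mathsf C}_{\rm DI}.$$

It is proved in Section V.

Call $x,x'\in\mathcal X_k$ *equivalent* if $W(\cdot|x,s)=W(\cdot|x',s)$ for all $s$. Choose a cheapest letter from each equivalence class. Let $\mathcal X_k^\star$ be the set of chosen letters, and let $\pi_k(x)$ be the one equivalent to $x$. Replacing $x_k$ by $\pi_k(x_k)$ never changes the output distribution and never raises the cost. Define
$$C_k=\max\{H(P):P\text{ is a feasible distribution on }\mathcal X_k^\star\},\qquad
\mathcal B=\prod_{k=1}^K[0,C_k].$$

**Theorem 2.** *For every finite-alphabet $K$-MAC with satisfiable cost constraints, the semi-average capacity region satisfies*
$$\mathcal L\subseteq\bar{\mathsf C}_{\rm DI}\subseteq\mathcal U.$$
*The bounds coincide if $V_k$ is injective for every $k$ and every feasible $p$. Moreover, without any injectivity assumption,*
$$\bar{\mathsf C}_{\rm DI}=\mathcal B=\operatorname{cl}\mathcal L.$$

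*Proof.* *a) Converse.* Consider a code with semi-average error below $1/2$, and apply $\pi_k$ to each letter of the codewords of sender $k$.

Suppose that two messages $m_k\ne m_k'$ yield the same word. They then induce the same output distribution for every choice of the other messages. For any query $\mathbf m'$ with $k$-th entry $m_k'$, this gives
$$\bar e_k(\mathbf m'|m_k)+\bar e_k(\mathbf m'|m_k')=1,$$
a contradiction. So the $M_k$ words are distinct.

Let $U^n$ be uniform on these words, and let $\bar P$ be the average of its $n$ marginals. Then $\bar P$ is a feasible distribution on $\mathcal X_k^\star$, and
$$\log M_k=H(U^n)\le\sum_{i=1}^nH(U_i)\le nH(\bar P)\le nC_k.$$
Hence $\bar{\mathsf C}_{\rm DI}\subseteq\mathcal B$.

*b) Achievability.* Let $\Delta$ be the set of tuples $(P_1,\dots,P_K)$ of distributions on $\mathcal X_1^\star,\dots,\mathcal X_K^\star$. We show that the injectivity condition of Proposition 1 holds on an open dense subset of $\Delta$.

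For distinct $x,x'\in\mathcal X_k^\star$, there are $s$ and $y$ with $W(y|x,s)\ne W(y|x',s)$. By applying the maps $\pi_j$, we may assume that $s_j\in\mathcal X_j^\star$ for all $j\ne k$. Then $V_k(y|x)-V_k(y|x')$ is a polynomial on $\Delta$ that is nonzero when each $P_j$, $j\neq k$, is the point mass at $s_j$. It has only finitely many zeros on any segment ending at such a point, so it is nonzero on an open dense subset of $\Delta$. Now intersect these subsets over the finitely many triples $(k,x,x')$.

The strictly feasible tuples form an open subset of $\Delta$. By (1), they approximate every feasible tuple, since we may shift a little mass to a cheapest letter. Rational tuples are dense in $\Delta$. Consequently, tuples satisfying all hypotheses of Proposition 1 exist arbitrarily close to the tuple of entropy maximizers.

For each of them, $\prod_k[0,H(P_k)]$ lies in $\bar{\mathsf C}_{\rm DI}$ by Proposition 1, and in $\mathcal L$ by Lemma 1. By continuity of entropy, $\mathcal B\subseteq\bar{\mathsf C}_{\rm DI}$ and $\mathcal B\subseteq\operatorname{cl}\mathcal L$.

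*c) Comparison of the bounds.* The product of the entropy maximizers shows that $\mathcal B\subseteq\mathcal U$.

To see that $\mathcal L\subseteq\mathcal B$, fix $k$ and a feasible $p$, which need not be a product. Let $X\sim p_{X_k}$ and $U=\pi_k(X)$, and let $X'$ be a conditionally independent copy of $X$ given $U$. Draw $S\sim p_{S_k}$ independently, and then draw $Y\sim W(\cdot|U,S)$. Given $(X,X')$, the law of $Y$ is $V_k(\cdot|X)=V_k(\cdot|X')$, so this distribution belongs to $\mathcal Q_k(p)$.

The variable $U$ is a function of $X$ and also of $X'$, and $X'$ is independent of $(X,S,Y)$ given $U$. Therefore
$$I_k(p)\le I(X';XSY)=H(U)\le C_k.$$

Finally, if every $V_k$ is injective for every feasible $p$, Lemma 1 gives $\mathcal L=\mathcal U$. ∎

### C. Consequences for the maximal error

The upper bound of [1] is correct, and time division gives a valid lower bound.

**Corollary 1.** *Every finite-alphabet $K$-MAC with satisfiable cost constraints has*
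$$\mathsf C_{\rm DI}\subseteq\Big\{\mathbf R\in\mathcal B:\sum_kR_k\le\log\rho\Big\}\subseteq\mathcal U.$$
*Suppose further that, for each $k$, the other senders have a tuple $s^{(k)}$ of letters within their cost limits such that $W(\cdot|\cdot,s^{(k)})$ is injective on $\mathcal X_k^\star$. Then*
$$(\alpha_1C_1,\dots,\alpha_KC_K)\in\mathsf C_{\rm DI}\quad\text{whenever }\alpha_k\ge0,\ \sum_k\alpha_k\le1. \tag{5}$$
*This further assumption holds under the injectivity hypothesis of the Claim.*

*Proof.* The upper bound combines Theorems 1 and 2.

For (5), give sender $k$ a slot of length $\lfloor\alpha_kn\rfloor$ in which the others repeat $s^{(k)}$. Fill any unused positions with cheapest letters. The output in slot $k$ depends only on $m_k$. By Theorem 2 for one sender, where the two criteria agree, this slot supports every rate below $C_k$ per slot symbol.

For the last assertion, apply the hypothesis of the Claim to a point mass on a tuple of cheapest letters. ∎

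## IV. Examples

We revisit the three binary-input channels of [1], without cost constraints unless stated otherwise. The noise is $Z\sim\operatorname{Bern}(q)$ with $q\ne1/2$. In each case $C_1=C_2=1$, so $\bar{\mathsf C}_{\rm DI}=[0,1]^2$. This is the square that [1] asserts for maximal error.

### A. Modulo-3 binary adder

Let $Y=X_1+X_2\in\{0,1,2\}$. By the proof of Theorem 1, a maximal error below $1/2$ forces all sums $f_1(m_1)+f_2(m_2)$ to be distinct. Conversely, distinct sums allow both messages to be decoded without error.

Thus $\mathsf C_{\rm DI}$ is the zero-error transmission capacity region of the binary adder channel. Even its largest sum rate is a long-standing open problem [12].

### B. Noisy modulo-2 binary adder

Let $Y=X_1+X_2+Z\bmod2$. Here $\rho=2$, and fixing either input leaves an injective channel. Corollary 1 gives
$$\mathsf C_{\rm DI}=\{\mathbf R\in\mathbb R_+^2:R_1+R_2\le1\}. \tag{6}$$

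### C. Noisy binary multiplier

Let $Y=X_1X_2+Z\bmod2$. Again $\rho=2$, and fixing either input to $1$ leaves an injective channel. Hence (6) holds here too.

Now restrict the codewords of sender 2 to Hamming weight at most $n\Phi_2$, where $0<\Phi_2<1$. Theorem 2 still permits $R_1=1$ for semi-average error. For maximal error, the codewords of sender 1 must differ on the support of any fixed codeword of sender 2, so $R_1\le\Phi_2$. The criteria can therefore differ even in the largest rate of a single sender.

## V. Proof of Proposition 1

Let $a=\max_k|\mathcal X_k|$. For a multiple $\ell$ of the common denominator of $P_1,\dots,P_K$, put
$$d=\lceil\ell^{2/3}\rceil,\qquad b=\lceil d\log(\ell a)\rceil,\qquad r=\lceil\ell^{1/4}\rceil.$$
These will be a Hamming distance, a tag length, and a repetition number. Given a large block length $n$, choose the largest such $\ell$ with $\ell+Kbr\le n$. Since $br=o(\ell)$, we have $\ell/n\to1$.

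### A. Code construction

The message set of sender $k$ is the entire type class $\mathcal T_k=\mathcal T^\ell(P_k)$. By (3), its rate tends to $H(P_k)$.

If $P_k$ is a point mass, sender $k$ has one message, and the test $g_k\equiv1$ never errs. Tags and tests are needed only for the remaining senders.

*a) Tags.* Every word within Hamming distance $d$ of a given word is obtained by overwriting one position with one letter, $d$ times in succession. There are thus at most $(\ell a)^d\le2^b$ such words, including the given one.

Go through $\mathcal T_k$ in any order, and give each word a tag in $\{0,1\}^b$ that no earlier word within distance $d$ has received. This defines a map $t_k$ such that
$$x^\ell\ne x'^\ell\ \text{ and }\ t_k(x^\ell)=t_k(x'^\ell)\quad\Longrightarrow\quad d_H(x^\ell,x'^\ell)>d. \tag{7}$$

*b) Encoding.* In the first $\ell$ channel uses, all senders simultaneously transmit their messages. Each sender then has a slot of length $br$ for its tag.

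For sender $k$, fix distinct letters $u_0,u_1$ in the support of $P_k$. As $V_k(\cdot|u_0)\ne V_k(\cdot|u_1)$, there are $s^\circ$ and $y^\circ$ such that
$$\eta=\big|W(y^\circ|u_0,s^\circ)-W(y^\circ|u_1,s^\circ)\big|>0.$$
In slot $k$, sender $k$ transmits each tag bit $\beta$ as $r$ copies of $u_\beta$, while the others repeat $s^\circ$. All unused positions are filled with fixed letters.

A codeword of sender $k$ has total cost at most $\ell\,\mathbb E_{P_k}\phi_k+(n-\ell)\max\phi_k$. By strict feasibility, this is at most $n\Phi_k$ for large $n$.

*c) Identification.* Fix $k$, and write $v_x=V_k(\cdot|x)\in\mathbb R^{\mathcal Y}$. With $x,x'$ ranging over the support of $P_k$, put
$$\gamma=\min_{x\ne x'}\|v_x-v_{x'}\|^2>0,\qquad\theta=\ell\sum_xP_k(x)\|v_x\|^2.$$

The receiver first forms an estimate $\hat t$ of the tag. For each bit, it computes the relative frequency of $y^\circ$ among the $r$ corresponding outputs and chooses the $\beta$ for which $W(y^\circ|u_\beta,s^\circ)$ is nearest.

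It accepts the queried message $x'^\ell\in\mathcal T_k$ if and only if
$$\hat t=t_k(x'^\ell)\qquad\text{and}\qquad L:=\sum_{i=1}^\ell V_k(Y_i|x_i')>\theta-\frac{\gamma d}4. \tag{8}$$

### B. Error analysis

Fix the sent message $x^\ell$ and the queried message $x'^\ell$ of sender $k$. Let the other messages be independent and uniform. Since both words have type $P_k$, we have $\sum_i\|v_{x_i}\|^2=\sum_i\|v_{x_i'}\|^2=\theta$, and so
$$\mu:=\sum_{i=1}^\ell\langle v_{x_i},v_{x_i'}\rangle=\theta-\frac12\sum_{i=1}^\ell\|v_{x_i}-v_{x_i'}\|^2. \tag{9}$$
Consider the two events
$$\mathcal E_1=\{\hat t\ne t_k(x^\ell)\},\qquad\mathcal E_2=\{|L-\mu|\ge\gamma d/4\}.$$

A tag bit can be decoded incorrectly only if the relative frequency deviates from its mean by at least $\eta/2$. By (2) and the union bound,
$$\Pr(\mathcal E_1)\le2b\,e^{-r\eta^2/2}. \tag{10}$$

To bound $\Pr(\mathcal E_2)$, consider an auxiliary experiment $\Pr'$ in which the senders $j\ne k$ independently draw their first $\ell$ letters i.i.d. from $P_j$. Then $Y_1,\dots,Y_\ell$ are independent with $Y_i\sim v_{x_i}$. Hence $L$ is a sum of independent $[0,1]$-valued variables with total mean $\mu$.

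Let $\mathcal A$ be the event that the word of every sender $j\ne k$ lies in $\mathcal T_j$. Conditioned on $\mathcal A$, these words are independent and uniform on their type classes, exactly as in the code. By (2) and (3),
$$\Pr(\mathcal E_2)=\Pr{}'(\mathcal E_2\mid\mathcal A)\le\frac{\Pr'(\mathcal E_2)}{\Pr'(\mathcal A)}\le2(\ell+1)^{Ka}e^{-\gamma^2\ell^{1/3}/8}. \tag{11}$$

It remains to check that the test is correct when neither $\mathcal E_1$ nor $\mathcal E_2$ occurs.

*a) Missed identification.* If $x'^\ell=x^\ell$, the tags agree, and (9) gives $\mu=\theta$. Hence $L>\theta-\gamma d/4$, and (8) accepts.

*b) False identification.* Let $x'^\ell\ne x^\ell$. If their tags differ, (8) rejects. If their tags agree, (7) and (9) give $\mu\le\theta-\gamma d/2$. Hence $L<\theta-\gamma d/4$, and (8) again rejects.

Thus $\bar e_k$ is at most the sum of the bounds in (10) and (11). This sum does not depend on the sent or the queried message, and it tends to zero as $n\to\infty$. ∎

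## VI. Conclusions

The maximal-error lower bound of [1] is false, because that criterion requires different message tuples to have different output distributions. Once the error is averaged over the interfering messages, every assertion of the theorem holds. The capacity region of every finite-alphabet MAC is then a hyperrectangle, attained by uncoded messages with short tags.

The maximal-error region remains undetermined in general. Finding it would also determine the zero-error capacity region of the binary adder channel.

## References

[1] J. Rosenberger, A. Ibrahim, C. Deppe, and R. Ferrara, "Deterministic identification over multiple-access channels," arXiv:2306.11705, 2023.

[2] J. JáJá, "Identification is easier than decoding," in *Proc. 26th Symp. Foundations of Computer Science*, 1985, pp. 43–50.

[3] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

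[4] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," *IEEE Trans. Inf. Theory*, vol. 68, no. 1, pp. 1–24, 2022.

[5] R. Ahlswede and N. Cai, "Identification without randomization," *IEEE Trans. Inf. Theory*, vol. 45, no. 7, pp. 2636–2642, 1999.

[6] A. Bracher and A. Lapidoth, "Identification via the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017; arXiv:1603.08244.

[7] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, vol. 22, no. 5, pp. 592–593, 1976.

[8] A. Orlitsky, "Interactive communication of balanced distributions and of correlated files," *SIAM J. Discrete Math.*, vol. 6, no. 4, pp. 548–564, 1993.

[9] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 30–36, 1989.

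[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[12] R. Zhang, "Improved upper bound for Lindström's unique-sum problem," arXiv:2608.05762, 2026.
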